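# Quantum Lower Bounds and Dimension-Free Speedups for Finding Stationary Points under Spectral Bounds on the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum queries speed up stochastic optimization in low dimension. We show that whether they help in high dimension depends on the norm in which the Hessian is bounded. Let $f$ have initial gap at most $\Delta$, stochastic gradients of variance at most $\sigma^2$, and Hessian at most $L$ in a normalized unitarily invariant norm. Let $n_*$ be the least $n$ with $n\|I_n\|\ge\sigma^2/\epsilon^2$. We give a quantum algorithm that finds an $\epsilon$-stationary point with $\tilde O(\lceil L\Delta/\epsilon^2\rceil n_*)$ queries, independently of the dimension. For small $\epsilon$, large dimension and every such norm not equivalent to the trace norm, we prove a quantum lower bound that matches it up to logarithms. Under the same conditions, classical algorithms need $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries. For the Schatten-$q$ norm with $1<q\le\infty$, the quantum complexity is therefore $\tilde\Theta(\epsilon^{-4+2/(q+1)})$, against $\Theta(\epsilon^{-4})$ classically. The no-speedup statement of Zhang and Li is the case $q=\infty$, and it extends to no finite $q>1$.

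## 1 Introduction

Optimization is one of the main proposed applications of quantum computers, so it is important to know which assumptions allow a quantum speedup. For nonconvex objectives, the basic task is to find an $\epsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\epsilon$. Suppose that $\nabla f$ is $L$-Lipschitz, that $f(0)-\inf f\le\Delta$, and that we can query unbiased gradient estimates of variance $\sigma^2$. For small $\epsilon$, stochastic gradient descent (SGD) uses $O(L\Delta\sigma^2/\epsilon^4)$ queries (Ghadimi & Lan, 2013). This is classically optimal (Arjevani et al., 2023, building on Carmon et al., 2020).

Zhang & Li (2023) initiated the study of quantum lower bounds for this problem. They showed that Grover search solves the classical hard instance with $\tilde O(\epsilon^{-3})$ queries. They then kept the objective, changed the noise, and stated a quantum lower bound of $\Omega(\min\{L^2\Delta^2,\sigma^4\}/\epsilon^4)$.

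On the algorithmic side, Sidford & Zhang (2023) obtained $\tilde O(\sqrt d\,L\Delta\sigma/\epsilon^3)$ queries in dimension $d$ from the mean estimator of Cornelissen et al. (2022). Marsden et al. (2025) gave an estimator with isotropic error and used it for convex problems, and Luo et al. (2026) treated heavy tails. All these speedups require low dimension. For our problem they require $d\ll\sigma^2/\epsilon^2$, beyond which Euclidean mean estimation itself has no speedup (Cornelissen et al., 2022).

However, a Lipschitz gradient bounds only the largest singular value of the Hessian. Bounds on the whole spectrum are a standard model of effective dimension in classical zeroth-order optimization (Malladi et al., 2023; Yue et al., 2023). We ask how much curvature an objective must have before *some* noise can make it hard for quantum algorithms.

**Contributions.** Fix a unitarily invariant norm $\|\cdot\|_\Phi$ with $\|I_1\|_\Phi=1$, and assume that $\|\nabla^2f(x)\|_\Phi\le L$ for all $x$. The eigenvectors of the Hessian are unknown and may vary with $x$. The noise is arbitrary apart from its variance. Put
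$$s=\frac\sigma\epsilon,\qquad \varphi(n)=\|I_n\|_\Phi,\qquad n_*=\min\{n\ge1:\ n\varphi(n)\ge s^2\}.$$

**Theorem 1.1** (Informal version of Theorem 2.8). *If $\varphi(n)=o(n)$ and $\epsilon$ is small, then in large dimension every quantum algorithm needs $\tilde\Omega(L\Delta n_*/\epsilon^2)$ queries.*

**Theorem 1.2** (Informal version of Theorem 2.9). *Under the same conditions, every classical algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries, even if it chooses the random seeds.*

**Theorem 1.3** (Informal version of Theorem 3.6). *For every norm and in every dimension, $\tilde O(\lceil L\Delta/\epsilon^2\rceil n_*)$ quantum queries suffice.*

Tildes hide powers of $\log(2+s+L\Delta/\epsilon^2)$, and no function of $d$. The condition $\varphi(n)=o(n)$ excludes exactly the norms equivalent to the trace norm. For every other norm, **the optimal dimension-free quantum speedup is a factor $\varphi(n_*)$, up to logarithms.** Examples follow, with $H=\nabla^2f(x)$ and $k\ge1$.

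| Assumption | Order of $n_*$ | Status |
|---|---|---|
| $\lVert H\rVert_{\rm op}\le L$ | $s^2$ | tight |
| Schatten-$q$ norm at most $L$, $1<q<\infty$ | $s^{2q/(q+1)}$ | tight up to logarithms |
| $\lVert H\rVert_{\rm op}\le L$ and $\lVert H\rVert_F^2\le kL^2$ | $\min\{k^{1/3}s^{4/3},s^2\}$ | tight up to logarithms |
| top $k$ singular values sum to at most $L$ | $\max\{s,s^2/k\}$ | tight up to logarithms |
| $\lVert H\rVert_{\rm op}\le L$ and $\lVert H\rVert_{\rm tr}\le kL$ | $\min\{\sqrt k\,s,s^2\}$ | upper bound; see Remark 2.10 |

A Frobenius bound thus gives $\tilde\Theta(\epsilon^{-10/3})$. The last row replaces $d$ by the effective rank $k$ in the bound of Sidford & Zhang (2023).

**Techniques.** The starting point is the stochastic instance of Zhang & Li (2023, Section 3.3). Its next hidden direction $u$ is the normalized sum of $T$ orthonormal vectors, and with probability $1/2$ a query reveals one of them, say $m$. If $\beta$ is the length scale of the instance, then $\beta\sqrt T\,m$ lies in the domain and has overlap $\beta$ with $u$. One query therefore reaches the region that their Lemma D.1 asserts to need order $T$ queries.

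For this reason we do not use their stochastic theorem. The operator-norm case of Theorem 2.8 proves its query bound independently, in a larger dimension and in the stronger form $\Omega(L\Delta\sigma^2/\epsilon^4)$. The example also shows that a weak estimate of a direction can be rescaled, unless the objective penalizes its error. Such a penalty needs curvature in many directions. Our proofs quantify this in three steps.

**First**, we reduce quantum lower bounds to counting coordinates. After a suitable random embedding, a quantum algorithm does no better than a zero-respecting algorithm that always receives the best possible seed. The embedding adapts the rotation and soft projection of Carmon et al. (2020). We apply the hybrid argument of Garg et al. (2021) and Zhang & Li (2023) separately to each history of revealed coordinates. Paying for the number of histories is in the spirit of the partial measurement lemma of Boneh & Zhandry (2013).

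**Second**, we build a chain with little curvature. Each link is a smoothed version of minus the sum of all but the $n$ largest of $N\asymp s^2$ coordinates. Passing it requires more than $n$ coordinates, and its Hessian has norm about $n\varphi(n)/N$. Adding the links would add their Hessians. Taking their maximum, as in Nemirovski & Yudin (1983), would create small gradients where many links tie. We use a binary tree of smoothed maxima, with one extra coordinate at each node that keeps the gradient large at ties.

**Third**, we flatten the noise. The algorithm draws about $n$ samples, runs quantum mean estimation inside their span, and averages classically outside it. The error is about as long as that of a classical batch, but its variance in each direction is only about $\sigma^2/n^2$. Such an error affects a descent step like a variance of $\sigma^2/(n\varphi(n))$, which explains $n_*$.

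**Open Questions.**

- Does Theorem 1.1 hold for norms equivalent to the trace norm when queries are unrestricted?
- What is the corresponding complexity under mean-squared smoothness?
- Can the logarithms in Theorem 1.3 be removed?

## 2 Quantum Lower Bound with a Spectral Bound on the Hessian

### 2.1 Function Classes and Query Model

Let $\Phi$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\Phi(1,0,\dots)=1$. Let $\|H\|_\Phi$ be its value on the singular values of $H$. We use the standard inequalities (Bhatia, 1997, Chapter IV)
$$\|H\|_{\rm op}\le\|H\|_\Phi\le\|H\|_{\rm tr},\qquad \|XHY\|_\Phi\le\|X\|_{\rm op}\|H\|_\Phi\|Y\|_{\rm op}.$$
The function $\varphi$ is nondecreasing and subadditive with $\varphi(1)=1$, so $s\le n_*\le\lceil s^2\rceil$. Vector norms are Euclidean. All implied constants are absolute.

**Definition 2.1.** The class $\mathcal F_\Phi(\Delta,L)$ consists of the $C^2$ functions $f:\mathbb R^d\to\mathbb R$, for any $d$, with $f(0)-\inf f\le\Delta$ and $\|\nabla^2f(x)\|_\Phi\le L$ for all $x$.

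**Definition 2.2.** A stochastic gradient of variance at most $\sigma^2$ is a map $g(x,\xi)$, with $\xi$ uniform in a known finite set, such that $\mathbb E_\xi g(x,\xi)=\nabla f(x)$ and $\mathbb E_\xi\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. A classical query evaluates $g$ at a chosen pair $(x,\xi)$. A quantum query applies
$$O_g|x\rangle|\xi\rangle|v\rangle=|x\rangle|\xi\rangle|v+g(x,\xi)\rangle .$$

This is the oracle of Zhang & Li (2023). As there, registers hold exact real vectors and only queries are counted. All maps are assumed measurable. A $Q$-query algorithm prepares $V_QO_g\cdots V_1O_gV_0|0\rangle$, with unitaries $V_t$ independent of the instance, and measures the register $x$. Inverse and controlled queries can be simulated by at most two plain queries.

### 2.2 From Supports to Quantum Queries

For a smooth $h:\mathbb R^M\to\mathbb R$, write $\mathcal Eh(z)=h(z)-\langle z,\nabla h(z)\rangle$. Let $g_h$ be a stochastic gradient of $h$.

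**Definition 2.3.** A *history* is a sequence $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_Q\subseteq[M]$. It is *reachable* if for each $t\ge1$ there are a point $z$ supported in $A_{t-1}$ and a seed $\xi$ with $A_t=A_{t-1}\cup\operatorname{supp}g_h(z,\xi)$.

**Lemma 2.4** (Lifting). *Let $\varphi(n)=o(n)$ and $Q,\ell,E\ge1$. Suppose that $h\ge0$, $\|\nabla^2h\|_\Phi\le\ell$, $|\mathcal Eh|\le E$, and $g_h$ has variance at most $V$. Suppose also that $\|\nabla h(z)\|\ge1/5$ whenever $z$ is supported in the last set $A_Q$ of a reachable history.*

*Then for all large $d$ there is a distribution over pairs $(f,g)$ on $\mathbb R^d$ with $f\ge0$, $f(0)=h(0)$, $\|\nabla^2f\|_\Phi\le4\ell+1$ and variance at most $V+1$, on which every $Q$-query quantum algorithm finds a $\frac1{10}$-stationary point with probability less than $1/8$.*

*Proof.* Put $B=400Q^2$ and $\delta=1/(2\ell\sqrt{MB})$. Choose $\Lambda$ so large that $\rho=2Me^{-\Lambda\delta^2/4}$ satisfies
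$$2(Q+1)^{M+1}\sqrt\rho\le1/4. \tag{1}$$
Put $R=\sqrt{d/\Lambda}$. For all large $d$ we have $d\ge2M$, $R\ge2E\sqrt B$ and $E\varphi(d)/R^2\le1$. The last inequality is the only use of $\varphi(n)=o(n)$.

*The objective.* Let $U$ be a uniformly random $d\times M$ matrix with orthonormal columns. Define
$$\Theta(x)=\sqrt{1+\|x\|^2/R^2},\qquad z(x)=\frac{U^\top x}{\Theta(x)},\qquad f(x)=\Theta(x)\,h(z(x)).$$
We have $\|x/\Theta\|\le R$, $\|\nabla\Theta\|\le1/R$ and $0\preceq\nabla^2\Theta\preceq I/R^2$. Thus $J=U^\top-z\nabla\Theta^\top$ has operator norm at most $2$. Differentiating gives
$$\nabla f=U\nabla h(z)+\mathcal Eh(z)\nabla\Theta,\qquad \nabla^2f=\frac{J^\top\nabla^2h(z)J}{\Theta}+\mathcal Eh(z)\nabla^2\Theta .$$
Hence $\|\nabla^2f\|_\Phi\le4\ell+E\varphi(d)/R^2\le4\ell+1$.

*The oracle.* Let $\hat z(x)$ be $z(x)$ with all entries of absolute value at most $\delta$ set to zero. The remainder $r(x)=\nabla f(x)-U\nabla h(\hat z(x))$ satisfies
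$$\|r(x)\|\le\ell\sqrt M\delta+E/R\le1/\sqrt B\le1/20. \tag{2}$$
Draw a secret $\omega\in[B]$ uniformly. On seeds $(\xi,i)$ with $i\in[B]$, set
$$g(x,(\xi,i))=Ug_h(\hat z(x),\xi)+B\,\mathbf 1\{i=\omega\}\,r(x).$$
This is unbiased. Its two terms are independent, so its variance is at most $V+1$.

Let $O$ be the oracle for the first term alone. The run with $O$ does not depend on $\omega$, so each of its queries has expected squared norm $1/B$ on $i=\omega$. By telescoping, as in Bennett et al. (1997), its final state $\psi$ is within $2Q/\sqrt B=1/10$ of the true final state in root mean square.

*Splitting into histories.* For $A\subseteq A'$, let $\Pi_{A,A'}$ project onto the queries with $A\cup\operatorname{supp}g_h(\hat z(x),\xi)=A'$. For each $A$ these projectors sum to the identity. So $\psi$ is the sum, over the $(Q+1)^M$ histories $\mathbf A$, of
$$\psi_{\mathbf A}=V_QO\Pi_{A_{Q-1},A_Q}\cdots V_1O\Pi_{A_0,A_1}V_0|0\rangle .$$

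Let $\hat z_A(x)$ be $\hat z(x)$ with the entries outside $A$ set to zero. Let $O_{A,A'}$ be $O\Pi_{A,A'}$ with $\hat z$ replaced by $\hat z_A$ in both factors. This is a contraction that depends only on the columns of $U$ indexed by $A'$. Let $\Gamma_A$ project onto the points with $\hat z(x)\ne\hat z_A(x)$. Then $O_{A,A'}$ and $O\Pi_{A,A'}$ agree on the kernel of $\Gamma_A$.

Fix a history, and put $\phi_0=V_0|0\rangle$ and $\phi_t=V_tO_{A_{t-1},A_t}\phi_{t-1}$. Telescoping gives
$$\|\psi_{\mathbf A}-\phi_Q\|\le2\sum_{t<Q}\|\Gamma_{A_t}\phi_t\|.$$
Let $\Pi_*$ project onto the $\frac1{10}$-stationary points of $f$. If the history is not reachable, then $\phi_Q=0$. If it is reachable, the hypothesis and (2) give $\Pi_*(I-\Gamma_{A_Q})=0$. In both cases,
$$\|\Pi_*\psi_{\mathbf A}\|\le2\sum_{t\le Q}\|\Gamma_{A_t}\phi_t\|.$$

Condition on the columns indexed by $A_t$. This fixes $\phi_t$, and each other column is uniform on the unit sphere of a subspace of dimension at least $d/2$. Lemma A.2 and a union bound give $\mathbb E\|\Gamma_{A_t}\phi_t\|^2\le\rho$. By Minkowski's inequality and (1), $(\mathbb E\|\Pi_*\psi\|^2)^{1/2}\le1/4$. The true success probability is at most $(1/4+1/10)^2<1/8$. ∎

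### 2.3 The Hard Instance

**Definition 2.5.** An $(N,n)$-*gate* is a smooth function $h_0:\mathbb R^N\to\mathbb R$ with $h_0(0)=1$ that is nonnegative on all vectors with at most $n$ nonzero entries, and that satisfies everywhere
$$\tfrac12\le\|\nabla h_0\|\le1,\qquad\|\nabla^2h_0\|_\Phi\le1,\qquad|\mathcal Eh_0|\le1 .$$

For example, $1-y$ is a $(1,0)$-gate. The next lemma is where the norm determines the complexity.

**Lemma 2.6.** *If $1\le n\le N/2$ and $n\varphi(n)\ln(eN/n)\le N$, then an $(N,n)$-gate exists.*

*Proof.* Let $\operatorname{ent}$ be the binary entropy in nats, put $\lambda=\varphi(n)/\sqrt N$, and define
$$G(y)=\max\Big\{\langle\pi,y\rangle+\lambda\sum_j\operatorname{ent}(\pi_j):\ \pi\in[0,1]^N,\ \sum_j\pi_j=n\Big\},$$
$$h_0(y)=1+\frac{G(y)-G(0)-\sum_jy_j}{\sqrt N}.$$
The maximizer is $\pi_j=1/(1+e^{(\tau-y_j)/\lambda})$, where $\tau$ is determined by $\sum_j\pi_j=n$. It is smooth in $y$ by the implicit function theorem. With $a_j=\pi_j(1-\pi_j)$,
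$$\nabla G=\pi,\qquad\nabla^2G=\frac1\lambda\Big(\operatorname{diag}(a)-\frac{aa^\top}{\sum_ja_j}\Big).$$
Thus $0\preceq\lambda\nabla^2G\preceq I$ and $\operatorname{tr}(\lambda\nabla^2G)\le n$. Lemma A.1 gives $\|\nabla^2h_0\|_\Phi\le\varphi(n)/(\lambda\sqrt N)=1$. The gradient $(\pi-\mathbf 1)/\sqrt N$ has norm between $(N-n)/N$ and $1$.

Next, $G(0)=\lambda N\operatorname{ent}(n/N)\le\lambda n\ln(eN/n)\le\sqrt N$. Since $\mathcal EG=\lambda\sum_j\operatorname{ent}(\pi_j)$ lies in $[0,G(0)]$, we get $\mathcal Eh_0\in[0,1]$. Finally, let $y$ have at most $n$ nonzero entries. Taking $\pi$ to be the indicator of an $n$-set containing its support gives $G(y)\ge\sum_jy_j$, so $h_0(y)\ge0$. ∎

We now chain the gates. Fix a smooth convex function $S$ with $S(u)=0$ for $u\le-1$ and $S(u)=u$ for $u\ge1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(u)=0$ for $u\le1$ and $\chi(u)=1$ for $u\ge2$. Let $\kappa\ge1$ bound $|S''|$, $|\chi'|$ and $|\chi''|$, and put $W_l=4\kappa l^6$.

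For $l\ge1$, the function $h_l$ takes two inputs $z,z'$ of $h_{l-1}$ and a scalar *key* $p$:
$$h_l(z,p,z')=b+W_lS(u)+l^4\chi(u)\tanh(p/l^3), \tag{3}$$
$$a=h_{l-1}(z),\qquad b=h_{l-1}(z'),\qquad u=2+\frac{a-b+h_{l-1}(0)-lp}{W_l}.$$
The first two terms of (3) are a smoothed maximum of $b$ and a shift of $a-lp$. The third cancels the derivative in $p$ while the first half is unfinished.

For $T=2^l\ge2$, the hard function is
$$h=T\cdot S(1+h_l/T). \tag{4}$$
Its variables, in order, are $y_1,p_1,y_2,\dots,p_{T-1},y_T$, with gate blocks $y_t\in\mathbb R^N$ and keys $p_t\in\mathbb R$. A point is *at stage $t$* if $y_t$ has at most $n$ nonzero entries and all variables after $y_t$ vanish.

**Lemma 2.7.** *There is an absolute constant $C_0\ge1$ such that, for every gate and every $T$, the function (4) satisfies the following.*

1. *$h\ge0$, $h(0)\le C_0T$, $|\mathcal Eh|\le C_0T$ and $\|\nabla^2h\|_\Phi\le C_0$.*
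2. *$\sum_{t=1}^T\|\nabla_{y_t}h\|\le3$.*
3. *At a point at stage $t$, all partial derivatives after $y_t$ vanish, and $\|\nabla h\|\ge1/5$.*

The proof is in Appendix B.

### 2.4 Quantum and Classical Lower Bounds

**Theorem 2.8** (Formal version of Theorem 1.1). *There is an absolute constant $c>0$ with the following property. Let $\varphi(n)=o(n)$ and $0<\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. In every sufficiently large dimension, a quantum algorithm that finds an $\epsilon$-stationary point with probability at least $1/3$, for all $f\in\mathcal F_\Phi(\Delta,L)$ and all stochastic gradients of variance at most $\sigma^2$, needs at least*
$$c\,\frac{L\Delta}{\epsilon^2}\cdot\frac{n_*}{\ln(2es^2/n_*)}$$
*queries.*

**Theorem 2.9** (Formal version of Theorem 1.2). *Under the same hypotheses, a randomized classical algorithm needs at least $cL\Delta\sigma^2/\epsilon^4$ queries.*

Both proofs are in Appendix C. For the operator norm, the logarithm in Theorem 2.8 is a constant. For each fixed Schatten exponent $1<q\le\infty$, the choices in Lemma 2.4 give a dimension polynomial in $L\Delta/\epsilon^2$ and $s$.

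**Remark 2.10.** Suppose that queries and outputs are confined to a ball whose radius does not depend on $d$. Then both theorems hold for every norm, including the trace norm. In the proof of Lemma 2.4, take $\Theta\equiv1$ and take $d$ so large that $R$ exceeds the rescaled radius. The term $\mathcal Eh\,\nabla^2\Theta$ disappears, and with it the condition on $\varphi$.

## 3 Quantum Speedup in Every Dimension

### 3.1 The Cost of Noise

For a bounded, centered random vector $Z\in\mathbb R^d$, define
$$\mathcal D(Z)=\sup\big\{\mathbb EF(Z)-F(0):\ F\in C^2(\mathbb R^d),\ \|\nabla^2F\|_\Phi\le1\big\}.$$
Rescaling $F$ shows that $\mathcal D(tZ)=t^2\mathcal D(Z)$ for real $t$. Translating $F$ shows that $\mathcal D$ is subadditive over independent sums.

A Taylor expansion bounds $\mathcal D(Z)$ poorly, because the Hessian at an intermediate point can be correlated with $Z$. We use a Brownian embedding instead.

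**Lemma 3.1.** *Let $e_1,\dots,e_k\in[-1,1]$ be independent and symmetric. Let $w_i\in\mathbb R^d$ be fixed, and put $C=\sum_iw_iw_i^\top$. For every integer $n\ge1$,*
$$\mathcal D\Big(\sum_ie_iw_i\Big)\le\ln(2k)\,\frac{n\|C\|_{\rm op}+\operatorname{tr}C}{\varphi(n)}.$$

*Proof.* Condition on the $|e_i|$ and absorb them into the $w_i$, so that the $e_i$ are uniform signs. Realize $e_i$ as $B_i(\tau_i)$, where the $B_i$ are independent Brownian motions and $\tau_i$ is the exit time from $(-1,1)$. Put
$$Z_t=\sum_iB_i(t\wedge\tau_i)w_i,\qquad C_t=\sum_i\mathbf 1\{t<\tau_i\}w_iw_i^\top\preceq C.$$
Since $Z_t$ is bounded, Itô's formula gives
$$\mathbb EF(Z_\infty)-F(0)=\frac12\,\mathbb E\int_0^{\max_i\tau_i}\operatorname{tr}\big(\nabla^2F(Z_t)C_t\big)\,dt .$$
Lemma A.1 with $a=\|C\|_{\rm op}+\operatorname{tr}C/n$ bounds the integrand by $an/\varphi(n)$. Also $\mathbb Ee^{\tau_i/2}=1/\cos1<2$, so Jensen's inequality gives $\mathbb E\max_i\tau_i\le2\ln(2k)$. ∎

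**Lemma 3.2.** *Let $\|X\|\le1$ and $\|\mathbb EXX^\top\|_{\rm op}\le\lambda$. Let $\bar X_m$ be the mean of $m\le n$ independent copies of $X$. Then*
$$\mathcal D(\bar X_m-\mathbb EX)\le O(\log^2(2m))\,\frac n{\varphi(n)}\Big(\frac\lambda m+\frac1{m^2}\Big).$$

### 3.2 The Gradient Estimator

Classical averaging is therefore cheap when $\lambda$ is of order $1/m$. This holds outside the span of about $m$ samples. Bounds of this kind are known in subspace learning (Rudi et al., 2013), and we prove the form we need.

**Lemma 3.3.** *Let $\|X\|\le1$ and $\Sigma=\mathbb EXX^\top$. Let $P$ project onto the span of $m\lceil\log_2(2m)\rceil$ independent copies of $X$. Then $\mathbb E\|(I-P)\Sigma(I-P)\|_{\rm op}\le2/m$.*

Inside the span we use quantum queries. A *sampler* for $X$ is a unitary that prepares $\sum_x\sqrt{\Pr[X=x]}\,|x\rangle|\psi_x\rangle$ for some unit vectors $\psi_x$. Its inverse and controlled versions are also available.

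The next lemma is essentially the estimator of Cornelissen et al. (2022), which builds on Jordan (2005), combined with the random phase shifts of van Apeldoorn et al. (2023). It is closely related to the isotropifier of Marsden et al. (2025). We give a proof because we need independence of the coordinates.

**Lemma 3.4.** *Let $X\in\mathbb R^k$ satisfy $\|X\|\le1$, let $m\ge1$ be an integer, and let $0<\eta<1/2$. With $O(m\operatorname{polylog}(mk/\eta))$ uses of a sampler, one can output a vector whose law is within total variation distance $\eta$ of that of $\mathbb EX+e$. Here the coordinates of $e$ are independent, symmetric and at most $1/m$ in absolute value.*

**Proposition 3.5.** *Let $g$ have variance at most $\sigma^2$, let $n$ be a power of two, and let $0<\eta<1/2$. At any point $x$, with $O(n\operatorname{polylog}(n/\eta))$ queries one can output a vector whose law is within total variation distance $\eta$ of a mixture of laws of vectors $\nabla f(x)+b+Z$. In each component, $b$ is deterministic, $Z$ is bounded and centered, and*
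$$\|b\|\le\frac{14\sigma}n,\qquad\mathcal D(Z)\le O(\log^3(2n))\,\frac{\sigma^2}{n\varphi(n)}.$$

Lemmas 3.2–3.4 and Proposition 3.5 are proved in Appendix D.

### 3.3 Quantum Upper Bound

**Theorem 3.6** (Formal version of Theorem 1.3). *Let $\Phi$ be any norm as in Section 2.1, let $\Delta,L,\sigma,\epsilon>0$, and put $K=\lceil16L\Delta/\epsilon^2\rceil$. There is a quantum algorithm with $O(Kn_*\operatorname{polylog}(2Kn_*))$ queries that finds an $\epsilon$-stationary point with probability at least $2/3$, for every $f\in\mathcal F_\Phi(\Delta,L)$ and every stochastic gradient of variance at most $\sigma^2$.*

*Proof.* Let $n$ be the least power of two above $C_1n_*\log^3(2n_*)$, where $C_1$ is a large constant. We have $n_*\ge s$ and $n\varphi(n)\ge(n/n_*)s^2$. So Proposition 3.5 gives $\|b\|^2+2\mathcal D(Z)\le\epsilon^2/8$.

Take $\eta=1/(12K)$. Start at $x_0=0$ and set $x_{t+1}=x_t-v_t/L$, where $v_t$ is the estimate at $x_t$. Output $x_t$ for a uniform $t\in\{0,\dots,K-1\}$.

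At a total cost of $1/12$ in probability, assume that every $v_t$ has the mixture law. Condition on $x_t$ and on the component. The definition of $\mathcal D$, followed by $\|\nabla^2f\|_{\rm op}\le L$, gives
$$\mathbb Ef(x_{t+1})\le f\Big(x_t-\frac{\nabla f(x_t)+b}L\Big)+\frac{\mathcal D(Z)}L\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L}+\frac{\|b\|^2+2\mathcal D(Z)}{2L}.$$
Summing over $t$, the expected squared gradient norm of the output is at most $2L\Delta/K+\epsilon^2/8\le\epsilon^2/4$. By Markov's inequality, the success probability is at least $3/4-1/12=2/3$. ∎

## A Auxiliary Lemmas

**Lemma A.1.** *Let $0\preceq C\preceq aI$ and $\operatorname{tr}C\le an$ for an integer $n\ge1$. Then $\|C\|_\Phi\le a\varphi(n)$, and $\operatorname{tr}(HC)\le an\|H\|_\Phi/\varphi(n)$ for every symmetric $H$.*

*Proof.* The vertices of $\{\lambda\in[0,1]^d:\sum_i\lambda_i\le n\}$ are $0/1$ vectors. So $C$ is $a$ times a convex combination of projectors $P$ of rank at most $n$, which gives the first claim.

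For such a projector, $\operatorname{tr}(HP)$ is at most the sum $t$ of the $n$ largest singular values of $H$. Discarding the other singular values and averaging over permutations of these $n$ gives $\|H\|_\Phi\ge\varphi(n)t/n$. ∎

The last inequality also shows that $\varphi(n)/n$ is nonincreasing, and that its limit is positive exactly when $\|\cdot\|_\Phi$ is equivalent to the trace norm uniformly in $d$.

**Lemma A.2** (Concentration on the sphere; see Garg et al., 2021). *If $u$ is a uniform unit vector in $\mathbb R^k$ and $\|v\|\le R$, then $\Pr[|\langle u,v\rangle|>\delta]\le2e^{-k\delta^2/(2R^2)}$.*

**Lemma A.3** (after Rudelson, 1999). *Let $w_1,\dots,w_k$ be independent with $\|w_i\|\le b$, and put $C=\sum_iw_iw_i^\top$. Then $\mathbb E\|C\|_{\rm op}\le2\|\mathbb EC\|_{\rm op}+8b^2\ln(2k)$.*

*Proof.* For symmetric $k\times k$ matrices $A_i$ and uniform signs $e_i$, Tropp (2015, Theorem 4.1.1) gives
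$$\mathbb E\Big\|\sum_ie_iA_i\Big\|_{\rm op}\le\Big(2\ln(2k)\Big\|\sum_iA_i^2\Big\|_{\rm op}\Big)^{1/2}.$$
Symmetrize, and apply this to $A_i=w_iw_i^\top$ inside the span of the $w_i$. Since $\sum_iA_i^2\preceq b^2C$, the number $x=\mathbb E\|C\|_{\rm op}$ satisfies
$$x\le\|\mathbb EC\|_{\rm op}+2b\sqrt{2x\ln(2k)}\le\|\mathbb EC\|_{\rm op}+x/2+4b^2\ln(2k).\qquad∎$$

**Lemma A.4** (Gilyén et al., 2019b, uniform singular value amplification in rank one). *Let $V$ be a unitary and $\Pi$ a known projector. Let $t>1$, $0<\eta<1/2$ and $t\|\Pi V|0\rangle\|\le1/2$. With $O(t\log(t/\eta))$ uses of $V$ and $V^\dagger$, one can unitarily prepare a state whose flagged component is $t'\,\Pi V|0\rangle$, up to fixed ancillas, where $|t'/t-1|\le\eta$.*

**Lemma A.5** (Gilyén et al., 2019a; see Cornelissen et al., 2022, Lemma 2.11). *Suppose that $V$ maps $|y\rangle|0\rangle$ to $|y\rangle$ times a state whose flag qubit is $1$ with probability $p_y\in(0,1)$. For $t\ge0$ and $0<\eta<1$, the map $|y\rangle|0\rangle\mapsto e^{itp_y}|y\rangle|0\rangle$ can be implemented with error at most $\eta$ for every $y$, using $V$ and $V^\dagger$ a total of $O(t+\log(1/\eta))$ times.*

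**Lemma A.6** (Majority rule). *Take $r$ independent points in a metric space, each within $b$ of a target with probability at least $3/4$. Return the first point that is within $2b$ of more than half of the points, or the first point if there is none. The result is within $3b$ of the target with probability at least $1-e^{-r/8}$.*

*Proof.* By Hoeffding's inequality, with that probability more than half of the points are within $b$ of the target. Each of these qualifies, and every qualifying point is within $2b$ of one of them. ∎

## B Properties of the Hard Instance

*Proof of Lemma 2.7.* We use the notation of (3), and evaluate $\tanh$ and its derivatives at $p/l^3$. Put
$$\delta_l=\frac1{4l^2},\qquad\theta=S'(u)+\frac{l^4}{W_l}\chi'(u)\tanh .$$
Then
$$\nabla_zh_l=\theta\nabla a,\qquad\nabla_{z'}h_l=(1-\theta)\nabla b,\qquad\partial_ph_l=-l\theta+l\chi(u)\tanh'. \tag{5}$$
If $u\le1$, then $\theta\in[0,1]$ and $\partial_ph_l=-l\theta$. If $u>1$, then $|\theta-1|\le\delta_l$. In both cases
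$$|\theta|+|1-\theta|\le1+2\delta_l,\qquad|\partial_ph_l|\le3l.$$
Since $\sum_l\delta_l<1/2$, we have $\prod_l(1+2\delta_l)\le3$ and $\prod_l(1-\delta_l)\ge1/2$.

*Upper bounds on the gradient.* Induction on (5) gives $\sum_t\|\nabla_{y_t}h_l\|\le3$ and $\|\nabla h_l\|=O(l^2)$. Consequently $\|\nabla u\|=O(l^{-4})$.

*Lower bound on the gradient.* Let $c_l=\inf\|\nabla h_l\|$, so that $c_0\ge1/2$. If $u\le1$, Cauchy–Schwarz gives
$$\|\nabla h_l\|^2\ge(1-\theta)^2c_{l-1}^2+\theta^2l^2\ge\big(c_{l-1}^{-2}+l^{-2}\big)^{-1}.$$
If $u>1$, then $\|\nabla h_l\|\ge(1-\delta_l)c_{l-1}$. Hence $c_l^{-2}\le(1-\delta_l)^{-2}(c_{l-1}^{-2}+l^{-2})$. It follows that $c_l^{-2}\le4(4+\pi^2/6)<25$.

*The Hessian.* Let $e_p$ be the coordinate vector of the key. We have
$$\begin{aligned}\nabla^2h_l={}&\theta\nabla^2a+(1-\theta)\nabla^2b+\big(W_lS''+l^4\chi''\tanh\big)\nabla u\nabla u^\top\\&+l\chi'\tanh'\cdot\big(\nabla u\,e_p^\top+e_p\nabla u^\top\big)+l^{-2}\chi\tanh''\cdot e_pe_p^\top .\end{aligned}$$
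The last three terms have trace norm $O(l^{-2})$. Therefore
$$\sup\|\nabla^2h_l\|_\Phi\le(1+2\delta_l)\sup\|\nabla^2h_{l-1}\|_\Phi+O(l^{-2}),$$
which gives $\|\nabla^2h_l\|_\Phi=O(1)$.

*The chain property.* We claim that at stage $t$ we have $h_l\ge0$, and that the partial derivatives after $y_t$ vanish. For $l=0$ this is the definition of a gate.

Suppose that $y_t$ is in the first half. Then $p=0$ and $z'=0$, and $a\ge0$ by induction. So $u\ge2$ and $\theta=1$. Equations (3) and (5) become
$$h_l=a+h_{l-1}(0)+2W_l,\qquad\nabla h_l=(\nabla a,0,0). \tag{6}$$
The origin is at stage $1$, so $h_{l-1}(0)\ge0$, and the claim follows.

Suppose that $y_t$ is in the second half. Then $b\ge0$ by induction, and the later derivatives vanish by (5). Moreover $h_l\ge b$. Indeed $S\ge0$, and $\chi(u)\ne0$ implies $W_lS(u)\ge W_l\ge l^4$.

*Values.* By (6), $h_l(0)=2h_{l-1}(0)+2W_l$, so $h_l(0)=O(2^l)$. The functions $S(u)-uS'(u)$, $u\chi'(u)$ and $t\tanh'(t)$ are bounded. Also $W_l\,\mathcal Eu=\mathcal Ea-\mathcal Eb+h_{l-1}(0)+2W_l$. The chain rule then gives
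$$\mathcal Eh_l=\theta\,\mathcal Ea+(1-\theta)\,\mathcal Eb+O\big(h_{l-1}(0)+W_l\big),$$
so $|\mathcal Eh_l|=O(2^l)$.

*Passing to $h$.* Put $v=1+h_l/T$. We have $h\ge0$, $h(0)=T+h_l(0)$ and $\nabla h=S'(v)\nabla h_l$. Here $S'(v)\in[0,1]$, and $S'(v)=1$ wherever $h_l\ge0$. This proves parts 2 and 3. Finally,
$$\nabla^2h=S'(v)\nabla^2h_l+\frac{S''(v)}T\nabla h_l\nabla h_l^\top,\qquad\mathcal Eh=T\big(S(v)-vS'(v)\big)+S'(v)(T+\mathcal Eh_l).$$
The first has norm $O(1+l^4/2^l)=O(1)$, and the second is $O(T)$. ∎

## C Proofs of the Lower Bounds

Both proofs use the same scaling. Put $\ell=C_0$, $\beta=10\epsilon(4\ell+1)/L$ and $\alpha=10\epsilon\beta$. Replace an embedded pair $(f,g)$ from Lemma 2.4 by $\alpha f(x/\beta)$ and $10\epsilon\,g(x/\beta,\cdot)$. The Hessian bound becomes $L$, and $\frac1{10}$-stationary points become $\epsilon$-stationary points.

Let $T$ be the largest power of two with $\alpha C_0T\le\Delta$, and put $N=\lfloor s^2/3700\rfloor$. For small $c$ we have $T=\Theta(L\Delta/\epsilon^2)$ and $N=\Theta(s^2)$, and both are at least $16$. The scaled objective lies in $\mathcal F_\Phi(\Delta,L)$. If $g_h$ has variance at most $36N$, the scaled variance is at most $100\epsilon^2(36N+1)\le\sigma^2$.

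### C.1 Quantum Lower Bound

*Proof of Theorem 2.8.* *The gate.* Put $\nu=\ln(2es^2/n_*)\ge1$ and $n=\lfloor c_1n_*/\nu\rfloor$, for a small constant $c_1$. Minimality of $n_*\ge2$ and subadditivity give $n_*\varphi(n_*)\le4s^2$.

If $n\ge1$, then $c_1n_*/(2\nu)\le n\le2c_1s^2\le N/2$, and
$$n\varphi(n)\ln\frac{eN}n\le\frac{4c_1s^2}\nu\Big(\nu+\ln\frac\nu{c_1}\Big)\le4c_1\Big(2+\ln\frac1{c_1}\Big)s^2\le N.$$
So Lemma 2.6 provides an $(N,n)$-gate. If $n=0$, reset $N=1$ and use the $(1,0)$-gate. Let $h$ be the function (4).

*The noise.* By Lemma 2.7, the $TN$ gate coordinates satisfy $\sum_j|\partial_jh(z)|\le3\sqrt N$. Use $2TN$ seeds. At the point $z$, assign to each gate coordinate $j$ its own set of
$$m_j=\Big\lceil\frac{TN\,|\partial_jh(z)|}{3\sqrt N}\Big\rceil$$
seeds. This is possible because $\sum_jm_j\le2TN$.

On a seed assigned to $j$, the gate part of $g_h$ has the single nonzero entry $(2TN/m_j)\,\partial_jh(z)$, in position $j$. On an unassigned seed it is zero. The key entries are exact on every seed. Then $g_h$ is unbiased. Its gate part has norm at most $6\sqrt N$, so its variance is at most $36N$. Its support lies in that of $\nabla h(z)$ and contains at most one gate coordinate.

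*Reachable histories.* Put $Q=T(n+1)-1$ and take a reachable history. Each $A_i$ has at most $Q$ gate coordinates. So there is a first block $y_{t_i}$ in which it has at most $n$ coordinates, and $t_i$ is nondecreasing in $i$.

We claim that $A_i$ contains nothing after $y_{t_i}$. This holds for $i=0$. If it holds for $i$, every point supported in $A_i$ is at stage $t_i$. By Lemma 2.7, the next step adds nothing after $y_{t_i}$, which proves the claim for $i+1$.

Thus every point supported in $A_Q$ is at stage $t_Q$ and has gradient norm at least $1/5$. By Lemma 2.4, the algorithm needs at least $Q+1=T(n+1)\ge c_1Tn_*/\nu$ queries. ∎

### C.2 Classical Lower Bound

We combine our chain with the rare-event noise of Arjevani et al. (2023).

*Proof of Theorem 2.9.* Build $h$ from the $(1,0)$-gate, so that each $y_t$ is a scalar. The number $N$ now counts seeds. Draw independent uniform secrets $\omega_1,\dots,\omega_T\in[N]$.

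For a point $z$ with $y_T=0$, let $t(z)$ be the least $t$ for which $z$ is at stage $t$. Let $g_h(z,\xi)$ be $\nabla h(z)$ with its $y_{t(z)}$ entry multiplied by $N\mathbf 1\{\xi=\omega_{t(z)}\}$. If $y_T\ne0$, return the exact gradient. This is unbiased, with variance at most $9N$.

Put $Q=\lfloor TN/16\rfloor$ and embed $(h,g_h)$ as in the proof of Lemma 2.4. By averaging, it suffices to treat a deterministic algorithm with $Q$ queries.

We compare its run with an ideal run that keeps a counter $t$, initially $1$. Let $A(t)$ be the set of coordinates before $y_t$, and let $A(T+1)$ contain all coordinates. The ideal run answers a query $(x,(\xi,i))$ with $Ug_h(\hat z_{A(t)}(x),\xi)$. It then increases $t$ by one if $\xi=\omega_t$, and it stops if $t=T+1$.

By Lemma 2.7, the ideal answer involves the secrets only through $\omega_1,\dots,\omega_{t-1}$ and the bit $\mathbf 1\{\xi=\omega_t\}$. It involves only the columns of $U$ indexed by $A(t')$, where $t'$ is the updated counter. This has two consequences.

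First, $\omega_t$ is uniform when the counter arrives at $t$, and it can only be found by testing seeds one at a time. The counter therefore leaves $t$ within $N/8$ queries with probability at most $1/8$. To reach $T+1$ within $Q$ queries, this must happen for at least $T/2$ values of $t$. By Markov's inequality, that has probability at most $1/4$.

Second, condition on the secrets, the past of the ideal run and the columns indexed by the current set $A(t)$. The other columns remain uniform in the orthogonal complement. By Lemma A.2, the next query or the output satisfies $\hat z(x)=\hat z_{A(t)}(x)$ except with probability $\rho$. Also, the ideal run uses $i=\omega$ with probability at most $Q/B$.

Outside these events, the two runs coincide and the output has $\hat z(x)$ at some stage $t\le T$. By Lemma 2.7 and (2), it is not $\frac1{10}$-stationary. By (1), the success probability is at most
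$$\frac14+(Q+1)\rho+\frac QB\le\frac14+\frac1{64}+\frac1{400}<\frac13 .$$
Since $Q=\Theta(L\Delta\sigma^2/\epsilon^4)$, the theorem follows. ∎

## D Proofs for the Gradient Estimator

*Proof of Lemma 3.2.* Fix $F$ with $\|\nabla^2F\|_\Phi\le1$, and put $\mu=\mathbb EX$. For $k\ge m$, take independent copies $X_i,X_i'$ and uniform signs $e_i$, for $i\le k$. Choosing one member of each pair at random shows that $\bar X_k$ has the law of
$$\frac1{2k}\sum_i(X_i+X_i')+\sum_ie_iw_i,\qquad w_i=\frac{X_i-X_i'}{2k}.$$
The first sum has the law of $\bar X_{2k}$.

Put $C=\sum_iw_iw_i^\top$. We have $\|w_i\|\le1/k$, $\operatorname{tr}C\le1/k\le n/(mk)$ and $\|\mathbb EC\|_{\rm op}\le\lambda/(2k)$. Lemma A.3 gives $\mathbb E\|C\|_{\rm op}\le\lambda/k+8\ln(2k)/k^2$. Applying Lemma 3.1 conditionally on the copies,
$$\mathbb EF(\bar X_k-\mu)-\mathbb EF(\bar X_{2k}-\mu)\le\ln(2k)\,\frac n{\varphi(n)}\Big(\frac\lambda k+\frac{1+8\ln(2k)}{mk}\Big).$$
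Sum over $k=m,2m,4m,\dots$, and use $\mathbb EF(\bar X_k-\mu)\to F(0)$. ∎

*Proof of Lemma 3.3.* Let $P_t$ project onto the span of the first $t$ samples, and put $C_t=(I-P_t)\Sigma(I-P_t)$. Let $Y=(I-P_t)X_{t+1}$ and $v=Y/\|Y\|$, with $v=0$ if $Y=0$. Then $C_{t+1}=(I-vv^\top)C_t(I-vv^\top)$.

For a unit vector $w$ and an integer $j\ge1$, Jensen's inequality gives $(w^\top C_tw)^j\le w^\top C_t^jw$. Summing over an orthonormal eigenbasis of $C_{t+1}$ in $v^\perp$ yields
$$\operatorname{tr}C_{t+1}^j\le\operatorname{tr}C_t^j-v^\top C_t^jv\le\operatorname{tr}C_t^j-Y^\top C_t^jY.$$
Given $P_t$, the last term has expectation $\operatorname{tr}C_t^{j+1}$. So $a_j(t)=\mathbb E\operatorname{tr}C_t^j$ is nonincreasing in $t$, and $a_{j+1}(t)\le a_j(t)-a_j(t+1)$.

Summing over $m$ consecutive steps gives $a_{j+1}(t+m)\le a_j(t)/m$. Since $a_1(0)\le1$, we get $a_{r+1}(rm)\le m^{-r}$. For $r=\lceil\log_2(2m)\rceil$, it follows that $\mathbb E\|C_{rm}\|_{\rm op}\le m^{-r/(r+1)}\le2/m$. ∎

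*Proof of Lemma 3.4.* Put $\mu=\mathbb EX$ and $J=40m$. Let $y$ range over the grid $\{j-(J-1)/2:0\le j<J\}^k$. First suppose that we can prepare the product state
$$|\Psi\rangle=J^{-k/2}\sum_ye^{i\langle y,\mu\rangle}|y\rangle .$$
Draw $\zeta$ uniformly from $[0,2\pi)^k$, apply the phase $e^{i\langle y,\zeta\rangle}$, and measure each coordinate in the Fourier basis. From the outcome $l_j$, form the estimate $2\pi l_j/J-\zeta_j$ of $\mu_j$ modulo $2\pi$. The errors are independent, and each has the symmetric density
$$\frac{\sin^2(Jt/2)}{2\pi J\sin^2(t/2)}\le\frac\pi{2Jt^2},\qquad t\in(-\pi,\pi].$$
So each error exceeds $1/(3m)$ in absolute value with probability at most $3\pi/40<1/4$.

Repeat this $r=\lceil8\ln(2k/\eta)\rceil$ times, and apply Lemma A.6 on the circle to each coordinate separately. The rule uses only pairwise distances, so the selected errors remain independent and symmetric. Except with probability $\eta/2$, all of them are at most $1/m$. Conditioning on this product event preserves independence and symmetry. Since $|\mu_j|+1/m<\pi$, taking representatives in $(-\pi,\pi]$ gives $\mu+e$ as required.

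It remains to prepare $|\Psi\rangle$ within distance $\eta/(2r)$. Put $A=J\sqrt w$ for a parameter $w\ge1$. Let $q(y)$ be the expectation over $X$ of $\langle y,X\rangle$ clipped to $[-A,A]$.

For fixed $X$ and uniform $y$, Hoeffding's inequality shows that clipping occurs with probability at most $2e^{-2w}$. Also $|\langle y,X\rangle|\le J\sqrt k/2$. Therefore
$$\mathbb E_y\big|e^{iq(y)}-e^{i\langle y,\mu\rangle}\big|^2\le2\,\mathbb E_y|q(y)-\langle y,\mu\rangle|\le2J\sqrt k\,e^{-2w}.$$
This is at most $(\eta/(4r))^2$ for some $w=O(\log(mk/\eta))$.

One use of the sampler and a controlled rotation set a flag with probability $p_y=\frac12+\frac{q(y)}{4A}$. Lemma A.5 with $t=4A$ implements $e^{iq(y)}$, up to a global phase and with error $\eta/(4r)$. It uses the sampler $O(A+\log(r/\eta))$ times. ∎

*Proof of Proposition 3.5.* *Bounded variables.* Let $\|X\|\le1$ and $m\le n$. Draw the samples of Lemma 3.3, and let $P$ project onto their span. Its rank is $k\le m\lceil\log_2(2m)\rceil$. Estimate $\mathbb E[PX]$ by Lemma 3.4 in an orthonormal basis of the span. Estimate $\mathbb E[(I-P)X]$ by averaging $m$ fresh samples.

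Given $P$, the two errors are independent. Lemma 3.1 bounds the cost $\mathcal D$ of the first by $\ln(2k)(n+k)/(m^2\varphi(n))$, and this error is absent if $k=0$. Lemma 3.2 bounds the cost of the second, with $\mathbb E\lambda\le2/m$ by Lemma 3.3. Averaging over $P$, and up to the total variation error of Lemma 3.4, the total error $Z'$ satisfies
$$\mathcal D(Z')\le O(\log^2(2m))\,\frac n{\varphi(n)\,m^2}. \tag{7}$$
This takes $m$ uses of the sampler, up to logarithmic factors.

*Centering.* A sample of $g(x,\xi)$ is within $2\sigma$ of $\nabla f(x)$ with probability at least $3/4$. By Lemma A.6, $O(\log(1/\eta))$ samples give a vector $\bar g$ within $6\sigma$ of $\nabla f(x)$, except with probability $\eta/2$. Condition on such a $\bar g$. Its value indexes the components of the mixture. The variable $Y=(g(x,\xi)-\bar g)/(7\sigma)$ has $\mathbb E\|Y\|^2\le1$.

*Shells.* As in Montanaro (2015), we split $Y$ by magnitude. Let $E_0$ be the event $\|Y\|\le1$. For $1\le j\le\log_2n$, let $E_j$ be the event $2^{j-1}<\|Y\|\le2^j$. Then $\Pr[E_j]\le4^{1-j}$. The event $\|Y\|>n$ contributes a vector of norm at most $1/n$ to the mean.

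Put $t_j=\max\{1,2^{j-2}\}$. For $j\ge3$ we have $t_j\sqrt{\Pr[E_j]}\le1/2$, so we can amplify $E_j$ by Lemma A.4 with $|t_j'/t_j-1|\le1/(3n)$. For $j\le2$, simply flag $E_j$ and put $t_j'=1$. Let $X_j$ be $2^{-j}Y$ on the flagged component and zero elsewhere. Then $\|X_j\|\le1$, a sampler for $X_j$ costs $O(t_j\log(2n))$ queries, and
$$\frac{2^j}{t_j^2}\,\mathbb EX_j=\Big(\frac{t_j'}{t_j}\Big)^2\,\mathbb E[Y\mathbf 1_{E_j}],\qquad\frac{2^j}{t_j^2}\le\frac{16}{2^j}.$$

*The output.* Estimate each $\mathbb EX_j$ independently by the bounded procedure with $m_j=n/2^j$, allowing total variation error $\eta/(2\log_2(2n))$. Call the result $\hat\mu_j$, and output
$$\bar g+7\sigma\sum_j\frac{2^j}{t_j^2}\,\hat\mu_j .$$
Since $m_jt_j\le n$, the number of queries is as claimed.

We have $|(t_j'/t_j)^2-1|\le1/n$ and $\mathbb E\|Y\|\le1$. Together with the discarded tail, this bounds the bias by $7\sigma\cdot2/n$. By (7), scaling and subadditivity, the centered error satisfies
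$$\mathcal D(Z)\le49\sigma^2\sum_{j=0}^{\log_2n}\frac{256}{4^j}\cdot O(\log^2(2n))\,\frac{4^j}{n\varphi(n)}=O(\log^3(2n))\,\frac{\sigma^2}{n\varphi(n)}.\qquad∎$$
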